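\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trans}{^{\intercal}}
\newcommand{\Rl}{\underline{R}}
\newcommand{\Ru}{\overline{R}}
\newcommand{\ind}{\mathbf{1}}
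\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Universal Markowitz portfolio selection under\\ ambiguous covariance dynamics with observed shocks:\\ the leverage threshold $1/\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an unconstrained continuous-time Markowitz investor who knows the drift of the risky assets and a compact set of positive definite matrices containing their covariance. She observes the covariance and the Brownian factor shocks, but does not know the law of the covariance process. Can she match, from a single trajectory, the exponential growth rate of the Sharpe ratio of an investor who knows this law? For stationary models satisfying a $\psi$-mixing bound, the answer is decided by the bound $\rho$ on the correlation between returns and factor shocks. If $\rho\le1/\sqrt2$, one strategy attains the optimal rate in all these models, and keeps at every horizon the robust guarantee of Ismail and Pham, up to an arbitrarily small loss in $\log(1+\text{Sharpe}^2)$. If $\rho>1/\sqrt2$, there are finite families of such models in which all the optimal rates are arbitrarily close to the best-case rate, while no strategy can guarantee appreciably more than the worst-case rate. Without stationarity, we show that for $\rho<1/\sqrt2$ ambiguity among $n$ models costs at most $\frac{2\rho^2}{1-2\rho^2}\log n$ on the same logarithmic scale at any horizon, and that this constant is sharp. For every $\rho$, we also compute the best guarantee relative to the informed investor under full ambiguity.
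\end{abstract}

\section{Introduction}

In the theory of Markowitz \cite{Mar}, a market is summarized by its largest Sharpe ratio, the slope of the efficient frontier. With continuous trading this slope grows exponentially with the horizon $T$. In a Black--Scholes model with drift $b$ and covariance matrix $\Sigma$ it equals $\sqrt{e^{RT}-1}$, where $R=b\trans\Sigma^{-1}b$ is the risk premium \cite{ZL}. When the covariance is random, the optimal strategy is the sum of a myopic term and of a hedge against future changes of the covariance, see \cite{LP,Hob,CK08}. The myopic term requires only the current covariance, which is revealed by the quadratic variation. The hedge depends on the whole law of the covariance process. It appears when this process is correlated with the returns, a feature known as the leverage effect.

Ismail and Pham \cite{IP} considered an investor who knows the drift, but knows of the covariance only that it stays in a compact set. Under a concavity condition on this set, they showed that her robust efficient frontier is the Black--Scholes frontier with the smallest risk premium $\Rl$. In particular she can secure the Sharpe ratio $\sqrt{e^{\Rl T}-1}$ in all models. They then compared her by simulation with an investor who trusts a wrong model, and found that either may come out ahead. The reduction to a least favourable constant model has since been extended to ambiguous drifts \cite{PWZ} and to a wide range of objectives \cite{KW}. These results describe the worst case. They leave open the question behind the simulations of \cite{IP}: how much of the efficient frontier of the \emph{true} model must be given up because this model is unknown?

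One might expect that in a stationary market the model is eventually learned. For the almost sure growth of wealth, this expectation is confirmed by the universal portfolios of Cover \cite{Cov} and Algoet \cite{Alg}, see also \cite{CSW}. For the Markowitz criterion a consistent estimator is not enough. The variance of an efficient strategy is exponentially small compared with its squared mean, so it is sensitive to the exponentially rare paths on which estimators are misled. The work on learning in mean-variance problems that we know of addresses other questions: Bayesian learning of parameters \cite{DNP,BM}, reinforcement learning over repeated episodes \cite{WZ,HJZ}, and the empirical mean and variance of one-period returns \cite{EKW,Lam}.

In this paper we answer the question for an unconstrained investor who, as in \cite{IP}, knows the drift and observes the Brownian shocks of the nontraded factors. The answer depends on one number, the bound $\rho$ on the correlation between these shocks and the returns. We measure performance by $\log(1+\Sc^2)$, where $\Sc$ is the Sharpe ratio of terminal wealth, and we call \emph{informed} an investor who has the same observations and knows the model. Our main result is a dichotomy for stationary models satisfying a $\psi$-mixing bound. This class is nonparametric and contains non-Markovian models.
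\begin{itemize}
\item If $\rho\le1/\sqrt2$, a single strategy has the growth rate of the informed investor in every model of the class. The same strategy secures $\Rl T-\eps$ at every horizon in every model with leverage at most $\rho$, stationary or not (Theorem \ref{thm:univ}).
\item If $\rho>1/\sqrt2$, the class contains finitely many regime-switching models in each of which the informed investor obtains almost the largest risk premium, while no strategy obtains appreciably more than the smallest one in all of them (Theorem \ref{thm:imp}).
\end{itemize}
Below the threshold, robustness therefore costs nothing in growth rate. Above it, the rate $\Rl$ of \cite{IP} can be essentially the best guarantee, even for an investor who has narrowed the market down to a finite list of very favourable models.

We complement this with two finite-horizon results that need no stationarity. For $\rho<1/\sqrt2$, not knowing which of $n$ models is true costs at most $\frac{2\rho^2}{1-2\rho^2}\log n$, whatever the horizon, the number of assets and the range of the covariance. The constant is sharp, and for $\rho\ge1/\sqrt2$ the worst-case cost is linear in $T$ already for $n=2$ (Theorem \ref{thm:n}). When all models with leverage at most $\rho$ are possible, we compute the best guarantee as a function of the informed performance. The myopic strategy attains it at all levels simultaneously (Theorem \ref{thm:curve}).

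Our method is to condition on the factors. The conditional quadratic loss is then the exponential of an observable additive functional of the hedge. This functional is convex exactly when the squared correlation is at most $1/2$, and hedges can then be combined path by path. We use for this the exponential weights of Vovk \cite{Vov}, a second-order correction in the spirit of \cite{CMS}, and the device of favouring one benchmark \cite{EKMW,SNL}. The passage from pathwise regret bounds to exponential moments is familiar in information theory, see \cite{Mer}. Above the threshold the problem resembles a bandit problem, and our lower bound is related in spirit to the fragility of bandit algorithms \cite{FG}. The exponent $1-2\rho^2$ is known from the explicit solution of single models \cite{Hob,CK08}. To our knowledge, it has not been observed that its sign decides whether the model needs to be known.

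Section 2 describes the models and the criterion, and Section 3 develops the exponential weights approach. The dichotomy is proved in Section 4 and the finite-horizon results in Section 5. Section 6 returns to the robust problem and the examples of \cite{IP}. The proof of a reduction lemma is given in the Appendix.

\section{Problem formulation}

The market consists of a riskless asset with price one and of $d$ risky assets with known drift $b\in\R^d$. Their covariance matrix takes values in a compact set $\Gamma$ of positive definite matrices, which need not be convex. The risk premium $R(\Sigma)=b\trans\Sigma^{-1}b$ attains its minimum $\Rl$ on $\Gamma$ at some $\Sigma^-$ and its maximum $\Ru$ at some $\Sigma^+$. We assume throughout that
\[
\Delta:=\Ru-\Rl>0 .
\]

Fix integers $m\ge1$ and $k\ge2$. The \emph{environment} is the canonical c\`adl\`ag process $\xi=(\Sigma,C,Y,Z)$ on $[0,\infty)$. Here $\Sigma_t\in\Gamma$ is the covariance matrix, and $C_t$ is a $d\times m$ matrix with operator norm $\|C_t\|\le1$. The vector $Y_t\in\R^k$ collects any further signals. The factor shock $Z$ is continuous and $\R^m$-valued, with $Z_0=0$. A \emph{model} is a law $\P$ of $\xi$ under which $Z$ is a Brownian motion in the filtration of $\xi$. We fix $\rho\in[0,1]$ and write
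\[
\Pc_\rho=\big\{\text{models such that }\|C_t\|\le\rho\text{ for all }t,\text{ a.s.}\big\},\qquad
\delta=1-2\rho^2,\qquad \beta=\frac{2\rho^2}{\delta}\quad(\delta\ne0).
\]
Given a model, we adjoin a $d$-dimensional Brownian motion $W^\perp$ independent of $\xi$. The prices start from a fixed positive vector and follow
\[
dS_t={\rm diag}(S_t)(b\,dt+\sigma_t\,dW_t),\qquad dW_t=C_t\,dZ_t+(I-C_tC_t\trans)^{1/2}dW_t^\perp,\qquad\sigma_t=\Sigma_t^{1/2}.
\]
Thus $\|C_t\|$ is the largest instantaneous correlation between a portfolio return and a linear combination of factor shocks. We denote by $(\Gc_t)$ and $(\Fc_t)$ the usual augmentations of the filtrations of $\xi$ and of $(\xi,W^\perp)$, and we set
\[
\theta_t=\sigma_t^{-1}b,\qquad K_t=\int_0^t|\theta_s|^2ds\in[\Rl t,\Ru t],\qquad \theta^-=(\Sigma^-)^{-1/2}b .
\]

A \emph{strategy} $\alpha\in\Ac$ gives the amounts held in the risky assets. It is an $\R^d$-valued progressively measurable functional of the observed paths $(\xi,S)$ such that $\E\int_0^T|\alpha_t|^2dt<\infty$ for all $T$ and all $\P\in\Pc_\rho$. The wealth is $X=x_0+G$, with gain
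\[
G_t=\int_0^t\alpha_s\trans\sigma_s(\theta_s\,ds+dW_s).
\]
By It\^o's formula, $e^{K}(1-G)^2$ has drift $e^K|\sigma\alpha-(1-G)\theta|^2$. Since $\sup_{t\le T}|G_t|$ is square integrable,
\begin{equation}\label{sub}
\E\big[e^{K_T}(1-G_T)^2\,\big|\,\Fc_t\big]\ge e^{K_t}(1-G_t)^2,\qquad t\le T .
\end{equation}
Applied to the multiples of $\alpha$, this shows that $G_T$ cannot be a nonzero constant. We define the Sharpe ratio and the \emph{effective risk premium} by
\[
\Sc_T(\alpha,\P)=\frac{\E[G_T]}{\sqrt{\Var(G_T)}},\qquad
\Pi_T(\alpha,\P)=\log\big(1+\max(\Sc_T(\alpha,\P),0)^2\big),
\]
with $0/0=0$. Minimizing a quadratic polynomial gives
\begin{equation}\label{quad}
e^{-\Pi_T(\alpha,\P)}=\min_{s\ge0}\E\big[(1-sG_T)^2\big].
\end{equation}
The informed investor obtains $\Pi_T^*(\P)=\sup_{\alpha\in\Ac}\Pi_T(\alpha,\P)$. Her efficient frontier assigns to a variance $\vartheta$ the mean $x_0+\sqrt{\vartheta(e^{\Pi_T^*(\P)}-1)}$. The function $T\mapsto\Pi^*_T(\P)$ is nondecreasing, since trading can be stopped, and $\Pi_T^*(\P)\le\Ru T$ by \eqref{sub} and \eqref{quad}.

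\begin{Remark}
The processes $\Sigma$ and $C$ can be read from the quadratic covariations of $(S,Z)$, so the substantial assumption is that $Z$ is observed. It is also made in \cite{IP}, where the nontraded factors are observed and are Brownian under every prior. A factor with unknown drift does not reveal its shocks, and Theorems \ref{thm:univ} and \ref{thm:n}(i) make no claim for an investor who sees only such a factor. In contrast with \cite{IP}, we let the environment carry non-Brownian randomness, such as regime switches. Theorem \ref{thm:imp} uses this possibility.
\end{Remark}

For the long-run problem, let $\xi^{(t)}=(\Sigma_{t+\cdot},C_{t+\cdot},Y_{t+\cdot},Z_{t+\cdot}-Z_t)$ be the environment seen from time $t$. We denote by $\Mc_\rho$ the set of $\P\in\Pc_\rho$ that satisfy the following condition.

\medskip
\noindent{\bf (SM)} The law of $\xi^{(t)}$ is $\P$ for all $t$, and there are finite constants $g,c>0$, depending on $\P$, such that
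\[
\P\big(\xi^{(t+g)}\in A\,\big|\,\Gc_t\big)\le c\,\P(\xi\in A)\qquad\text{for all $t\ge0$ and all measurable $A$.}
\]
This is a one-sided $\psi$-mixing bound. It is preserved when $g$ is increased, so we take $g$ to be an integer.

\medskip
\noindent{\bf Example 1 (Markovian factors).} Suppose that $(\Sigma,C,Y)$ is a function of a stationary, possibly hidden, state, and that the state and the increments of $Z$ evolve in a time-homogeneous Markovian way. Then {\bf (SM)} holds if the transition kernel at some time has a bounded density with respect to the invariant law. This covers irreducible finite Markov chains and smooth nondegenerate diffusions on compact connected manifolds. It also covers the Wright--Fisher diffusions of \cite[Section 6]{IP} that revert to an interior level. Indeed, their kernel is a series in Jacobi polynomials, with eigenvalues growing quadratically and supremum norms growing polynomially.

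\medskip
\noindent{\bf Example 2 (finite memory).} Suppose that $(\Sigma_t,C_t,Y_t)$ is c\`adl\`ag and is a fixed measurable functional of the increments of a two-sided Brownian motion $Z$ over a bounded window ending at $t$. Then {\bf (SM)} holds with $c=1$. This includes bounded rough volatility models with a compactly supported kernel.

\section{Exponential weights approach}

A \emph{hedge} is a $(\Gc_t)$-progressive $\R^d$-valued process $u$ which is bounded by a constant on each bounded time interval. Writing $\Ec$ for the stochastic exponential, we associate with it
\[
N^u=\Ec\Big(-\int(\theta+u)\trans(\theta\,dt+dW)\Big),\qquad \alpha^u=N^u\sigma^{-1}(\theta+u).
\]
The gain of $\alpha^u$ is $1-N^u$. The choice $u=0$ gives the \emph{myopic strategy}
\[
\alpha^0_t=(x_0+1-X_t)\,\Sigma_t^{-1}b,
\]
and $u=-\theta$ means no trading. We call a hedge \emph{observable} if it is c\`adl\`ag and is given by one functional of $\xi$, with the same bounds, in all models. Stochastic integrals of adapted c\`adl\`ag integrands can be defined path by path, independently of the semimartingale law \cite{Kar}. Hence $\alpha^u\in\Ac$ for every observable $u$.

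By It\^o's formula, $(N^u)^2=\Ec(-2\int(\theta+u)\trans dW)\exp(\int|u|^2dt-K)$. Integrating out $W^\perp$, we obtain
\begin{equation}\label{H}
\E\big[(N^u_t)^2\,\big|\,\xi\big]=H_t^u:=\Ec\Big(-2\int(\theta+u)\trans C\,dZ\Big)_t\exp\Big(\int_0^t|u_s|^2ds-K_t\Big).
\end{equation}
In particular,
\begin{equation}\label{crude}
\E[H^u_t/H^u_s\,|\,\Gc_s]\le e^{M^2(t-s)}\qquad\text{if }|u|\le M\text{ on }[s,t].
\end{equation}
Let $\tilde\P$ have density $\Ec(-2\int\theta\trans C\,dZ)_T$ on $\Gc_T$, so that $\tilde Z=Z+2\int C\trans\theta\,dt$ is a $\tilde\P$-Brownian motion on $[0,T]$. Then $H^u=H^0e^{D^u}$, where
\begin{equation}\label{D}
D^u_t=-2\int_0^tu_s\trans C_s\,d\tilde Z_s+\int_0^t\big(|u_s|^2-2|C_s\trans u_s|^2\big)ds .
\end{equation}
The quadratic loss of the hedge is therefore
\begin{equation}\label{J}
J_T(u,\P):=\E\big[(N_T^u)^2\big]=\E[H_T^u]=\tilde\E\big[e^{D_T^u-K_T}\big].
\end{equation}
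By \eqref{quad}, $\Pi_T(\alpha^u,\P)\ge-\log J_T(u,\P)$ for observable $u$. In particular $\Pi_T(\alpha^0,\P)\ge\Rl T$.

The first lemma says that a fixed countable set of hedges is enough for the informed investor. Its proof, in the Appendix, uses the opportunity process of \cite{LP,CK07}.

\begin{Lemma}\label{lem:red}
There is a countable set $\Uc$ of bounded observable hedges, not depending on $\rho$, such that for all $\P\in\Pc_\rho$ and $T>0$,
\[
e^{-\Pi_T^*(\P)}=\inf_{u\ \mathrm{hedge}}J_T(u,\P)=\inf_{u\in\Uc}J_T(u,\P).
\]
\end{Lemma}

For an observable hedge, $D^u$ can be computed without knowing the model. The next lemma uses it to score competing hedges. We write $D^u_{s,t}=D^u_t-D^u_s$.

\begin{Lemma}\label{lem:agg}
Let $(u^j)$ be finitely many observable hedges, and let $w_j>0$ be weights with sum one. Let $s\ge0$, and let $\eta>0$ and $\kappa\ge0$ satisfy
\begin{equation}\label{cond}
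\eta+\kappa\ge2\rho^2\eta(1+\eta).
\end{equation}
For $t\ge s$, put
\[
F^u_t=\exp\Big(-\eta D^u_{s,t}-\kappa\int_s^t|u_r|^2dr\Big),\qquad
\bar u_t=\frac{\sum_jw_jF_t^{u^j}u_t^j}{\sum_jw_jF_t^{u^j}} .
\]
Then $\bar u$ is an observable hedge on $[s,\infty)$. In every model of $\Pc_\rho$, almost surely,
\begin{equation}\label{regret}
D^{\bar u}_{s,t}\le D^{u^j}_{s,t}+\frac\kappa\eta\int_s^t|u_r^j|^2dr+\frac1\eta\log\frac1{w_j}\qquad\text{for all $j$ and $t\ge s$.}
\end{equation}
\end{Lemma}

\begin{proof}
The process $\bar u$ is a convex combination of the $u^j$ with continuous coefficients defined path by path, so it is an observable hedge. For any hedge $u$, It\^o's formula and \eqref{D} give
\[
\frac{dF^u_t}{F_t^u}=2\eta\,u_t\trans C_t\,d\tilde Z_t-Q_t(u_t)\,dt,\qquad
Q_t(x)=(\eta+\kappa)|x|^2-2\eta(1+\eta)|C_t\trans x|^2 .
\]
By \eqref{cond}, the quadratic form $Q_t$ is nonnegative, hence convex. Put $F=\sum_jw_jF^{u^j}$ and $p^j=w_jF^{u^j}/F$. Then
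\[
\frac{dF_t}{F_t}=2\eta\,\bar u_t\trans C_t\,d\tilde Z_t-\sum_jp_t^jQ_t(u_t^j)\,dt .
\]
Thus $\log F-\log F^{\bar u}$ vanishes at time $s$ and is absolutely continuous, with derivative $Q_t(\bar u_t)-\sum_jp_t^jQ_t(u_t^j)\le0$. It follows that
\[
e^{-\eta D^{\bar u}_{s,t}}\ge F_t^{\bar u}\ge F_t\ge w_jF_t^{u^j},
\]
which is \eqref{regret}.
\end{proof}

We shall use two choices in \eqref{cond}. If $\rho\le1/\sqrt2$, any $\eta>0$ is allowed with $\kappa=\eta^2$. If $0<\rho<1/\sqrt2$, we may also take $\eta=1/\beta$ and $\kappa=0$.

\begin{Remark}
The quadratic part of \eqref{D} has matrix $I-2CC\trans$, and this is the origin of the threshold. For a power utility $x^p/p$ with $p<1$, $p\ne0$, the same conditioning produces the matrix $(1-p)I+pCC\trans$, which is positive definite for every correlation. The loss of convexity is thus a feature of the mean-variance criterion that power utilities do not share.
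\end{Remark}

\section{Long-run efficient frontier}

\subsection{Moderate leverage: a universal strategy}

\begin{Theorem}\label{thm:univ}
Let $\rho\le1/\sqrt2$ and $\eps\in(0,1]$. There is an observable hedge $\hat u$, depending neither on the model nor on the horizon, such that $\hat\alpha=\alpha^{\hat u}$ has the following properties.
\begin{itemize}
\item[(i)] For every $\P\in\Mc_\rho$, the following limits exist and are equal:
\[
\lim_{T\to\infty}\frac{\Pi_T(\hat\alpha,\P)}T=\lim_{T\to\infty}\frac{\Pi_T^*(\P)}T .
\]
\item[(ii)] For every $\P\in\Pc_\rho$ and $T>0$, we have $J_T(\hat u,\P)\le e^\eps J_T(0,\P)$. In particular $\Pi_T(\hat\alpha,\P)\ge\Rl T-\eps$.
\end{itemize}
\end{Theorem}

\begin{proof}
\emph{Step 1: construction.} To $u\in\Uc$ and integers $g,l\ge1$ we attach a \emph{periodic hedge}, as follows. Divide time into periods $[t,t+g+l)$, where $t$ is a multiple of $g+l$. On $[t,t+g)$ the hedge equals $-\theta$. At time $t+g+r$, with $0\le r<l$, it equals $u_r(\xi^{(t+g)})$. Periodic hedges are bounded and observable, and there are countably many. We list them as $v^1,v^2,\ldots$, let $M_j$ be a bound for $|v^j|$, and put $v^0=0$.

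Let $t_n=2^n-2$ for $n\ge1$. On the epoch $[t_n,t_{n+1})$, which has length $2^n$, we define $\hat u$ by applying Lemma \ref{lem:agg} to $v^0,\ldots,v^n$ with
\[
s=t_n,\qquad\eta=2^{-n/2},\qquad\kappa=\eta^2,\qquad w_0=\exp(-\eps2^{-n}\eta),\qquad w_1=\dots=w_n=\frac{1-w_0}n .
\]
Since $1-w_0\ge\frac\eps2\,2^{-3n/2}$, there is a constant $c_\eps$ with $\log(1/w_j)\le c_\eps n$ for $1\le j\le n$. For $t\in[t_n,t_{n+1}]$, inequality \eqref{regret} then gives
\begin{equation}\label{epoch}
D^{\hat u}_{t_n,t}\le\eps2^{-n},\qquad
D^{\hat u}_{t_n,t}\le D^{v^j}_{t_n,t}+(M_j^2+c_\eps n)2^{n/2}\quad(1\le j\le n).
\end{equation}
Summing the first inequality over the epochs yields $D_T^{\hat u}\le\eps$. With \eqref{J}, this proves (ii).

Now fix $j\ge1$, and let $\hat v^j=v^j\ind_{[t_j,\infty)}$. We use the first inequality of \eqref{epoch} for $n<j$ and the second for $j\le n\le\log_2(T+2)$. This gives $D_T^{\hat u}\le D_T^{\hat v^j}+r_j(T)$, where $r_j(T)=O(\sqrt T\log T)$ is deterministic. Hence
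\begin{equation}\label{compete}
J_T(\hat u,\P)\le e^{r_j(T)}J_T(\hat v^j,\P)\qquad\text{for all }\P\in\Pc_\rho .
\end{equation}

\emph{Step 2: the loss of a periodic hedge.} Let $\P\in\Mc_\rho$, with constants $g,c$ in {\bf (SM)}. Take $u\in\Uc$ and $l\ge1$, and let $v^j$ be the periodic hedge attached to $(u,g,l)$. Consider a period starting at a time $t\ge t_j$. By \eqref{H}, $H^{\hat v^j}$ is constant on $[t,t+g]$. Over the rest of the period it is multiplied by $H_l^u(\xi^{(t+g)})$. Condition {\bf (SM)} therefore gives
\[
\E\big[H^{\hat v^j}_{t+g+l}/H^{\hat v^j}_t\,\big|\,\Gc_t\big]\le c\,J_l(u,\P).
\]
The interval $[t_j,T]$ contains $T/(g+l)+O(1)$ complete periods. The remainder of $[0,T]$ has bounded length, and contributes a bounded factor by \eqref{crude}. Successive conditioning and \eqref{compete} yield
\[
\limsup_{T\to\infty}\frac1T\log J_T(\hat u,\P)\le\frac{\log c+\log J_l(u,\P)}{g+l}.
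\]

\emph{Step 3: conclusion.} We take the infimum over $u\in\Uc$ and apply Lemma \ref{lem:red}:
\[
\liminf_{T\to\infty}\frac{\Pi_T(\hat\alpha,\P)}T\ge\sup_{l\ge1}\frac{\Pi_l^*(\P)-\log c}{g+l}\ge\limsup_{T\to\infty}\frac{\Pi^*_T(\P)}T .
\]
The last inequality uses the monotonicity of $\Pi_T^*$ to pass from integer to real horizons. Since $\Pi_T(\hat\alpha,\P)\le\Pi_T^*(\P)$, assertion (i) follows.
\end{proof}

\begin{Remark}
The strategy $\hat\alpha$ never estimates the model. The comparison \eqref{epoch} holds on almost every path, including the rare ones that determine the variance. As with other universal schemes, we claim no speed of convergence that is uniform over $\Mc_\rho$, and no computational efficiency.
\end{Remark}

\subsection{Strong leverage: the worst case cannot be escaped}

In what follows, $C^\circ$ denotes the $d\times m$ matrix whose $(1,1)$ entry is $\rho$ and whose other entries vanish, and $e_1$ is the first basis vector of $\R^d$.

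\begin{Theorem}\label{thm:imp}
Let $\rho>1/\sqrt2$ and $\eps>0$. There are finitely many models $\P^1,\ldots,\P^n\in\Mc_\rho$ and a constant $c_1$ such that, for every $T>0$,
\begin{align}
\min_i\Pi_T^*(\P^i)&\ge(\Ru-\eps)T-c_1,\label{good}\\
\sup_{\alpha\in\Ac}\min_i\Pi_T(\alpha,\P^i)&\le(\Rl+\eps)T+c_1.\label{bad}
\end{align}
\end{Theorem}

\begin{proof}
\emph{Step 1: choice of the parameters.} Since $\delta<0$, the parabola
\[
\gamma(x)=\tfrac\delta2x^2-2\rho\,\theta_1^-x
\]
is bounded above, and there is $x_*$ with $\gamma(x_*)\le-\Delta$. Set $\lambda=2(\Delta+\max\gamma+1)$, and choose an integer $n\ge\max(2,2\lambda/\eps)$.

On the circle $\R/n\mathbb Z$, take a smooth function $\Phi$ with $\Phi'=x_*$ outside $[\frac13,\frac23]$. Take also a continuous function $\chi$ with values in $[0,1]$, equal to one on $[\frac13,\frac23]$ and to zero outside $(0,1)$. Choose $h>0$ with $|\Phi''|\le2h$. On the circle $\mathbb T=\R/nh\mathbb Z$, define
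\[
\phi_i(z)=h\,\Phi(z/h-i),\qquad\chi_i(z)=\chi(z/h-i),\qquad i=1,\ldots,n .
\]
Then $\sum_i\chi_i\le1$ and $|\phi_i''|\le2$. Moreover $\phi_i'=x_*$ and $\phi_i''=0$ wherever $\chi_i<1$. Finally, put $\psi=\min\phi_1-\log2$ and $\mu=\eps\exp(\psi-\max\phi_1)$.

\emph{Step 2: the models.} Let $C\equiv C^\circ$, let $\zeta_t=\zeta_0+Z_t^1\in\mathbb T$, and let $Y_t$ be the image of $\zeta_t$ under a fixed embedding of $\mathbb T$ in $\R^k$. In model $i$, the covariance takes the two values $\Sigma^\pm$. It jumps from $\Sigma^-$ to $\Sigma^+$ with intensity $\lambda\chi_i(\zeta_t)$, and from $\Sigma^+$ to $\Sigma^-$ with intensity $\mu$. The jumps are obtained by thinning a Poisson measure independent of $Z$.

The pair $(\zeta,\Sigma)$ is a Markov process. Its transition density at time $3$ is bounded above by the heat kernel of $\mathbb T$. It is also bounded below by a positive constant. To see this, retain only the paths with no jump, or with exactly one jump occurring in $[1,2]$, and use that the heat kernel is bounded below at times in $[1,3]$. By Doeblin's theorem there is a unique invariant law, and its density obeys the same two bounds. We define $\P^i$ by starting from this law, independently of the driving noises. As in Example 1, $\P^i\in\Mc_\rho$.

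\emph{Step 3: the informed investor.} In model $i$, take the observable hedge $u_t=\rho\,\phi_i'(\zeta_t)\,e_1\ind_{\{\Sigma_t=\Sigma^-\}}$. Put $f(z,\Sigma^-)=e^{\phi_i(z)}$, $f(z,\Sigma^+)=e^\psi$, and $V_t=H_t^uf(\zeta_t,\Sigma_t)$. By \eqref{H} and It\^o's formula, in the regime $\Sigma^-$ the drift of $V$ divided by $V$ is
\begin{multline*}
\rho^2(\phi_i')^2-\Rl-2\rho(\theta_1^-+\rho\phi_i')\phi_i'+\tfrac12(\phi_i')^2+\tfrac12\phi_i''+\lambda\chi_i\big(e^{\psi-\phi_i}-1\big)\\
\le-\Rl+\gamma(\phi_i')+\tfrac12\phi_i''-\tfrac\lambda2\chi_i .
\end{multline*}
Where $\chi_i<1$, this is at most $-\Rl+\gamma(x_*)\le-\Ru$. Where $\chi_i=1$, it is at most $-\Rl+\max\gamma+1-\lambda/2=-\Ru$. In the regime $\Sigma^+$, the same ratio is $-\Ru+\mu(e^{\phi_i-\psi}-1)\le-\Ru+\eps$. Hence $e^{(\Ru-\eps)t}V_t$ is a nonnegative local supermartingale, and
\[
J_T(u,\P^i)\le\frac{\max f}{\min f}\,e^{-(\Ru-\eps)T}.
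\]
This proves \eqref{good}.

\emph{Step 4: an arbitrary strategy.} Let $\P^0$ be the model with the same $C$ and $Y$, with $\zeta_0$ uniform, and with $\Sigma\equiv\Sigma^-$. Put $\tau_i=\int_0^T\chi_i(\zeta_t)dt$, so that $\sum_i\tau_i\le T$. Given the path of $\zeta$ and $\Sigma_0=\Sigma^-$, model $i$ has no jump in $[0,T]$ with probability $e^{-\lambda\tau_i}$. Since the invariant densities are bounded below, there is $c_0>0$, independent of $T$, such that the laws of the observations on $[0,T]$ satisfy
\[
d\P^i\ge c_0\,e^{-\lambda\tau_i}\,d\P^0 .
\]
Let $\alpha\in\Ac$. As $\P^0$ is locally absolutely continuous with respect to $\P^i$, the gain computed under $\P^i$ is also a version of the gain under $\P^0$. Let $s_i\ge0$ attain the minimum in \eqref{quad} for $\P^i$. Then
\begin{equation}\label{sumi}
\sum_ie^{-\Pi_T(\alpha,\P^i)}\ge c_0\,\E^0\Big[\sum_ie^{-\lambda\tau_i}(1-s_iG_T)^2\Big].
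\end{equation}
Let $s$ be a median of $s_1,\ldots,s_n$. Each of the sets $\{i:s_i\le s\}$ and $\{i:s_i\ge s\}$ has at least $n/2$ elements. On every path, each of them therefore contains an index with $\tau_i\le2T/n$. By convexity of $r\mapsto(1-rG_T)^2$, one of these two indices satisfies $(1-s_iG_T)^2\ge(1-sG_T)^2$. By \eqref{sub} under $\P^0$, the right side of \eqref{sumi} is thus at least
\[
c_0\,e^{-2\lambda T/n}\,\E^0\big[(1-sG_T)^2\big]\ge c_0\,e^{-(\Rl+\eps)T}.
\]
Hence $\min_i\Pi_T(\alpha,\P^i)\le(\Rl+\eps)T+\log(n/c_0)$, which proves \eqref{bad}.
\end{proof}

Taking $\eps<\Delta/2$ in Theorem \ref{thm:imp} and combining it with Theorem \ref{thm:univ}, we obtain the dichotomy.

\begin{Corollary}
There is a strategy $\alpha\in\Ac$ such that $\Pi_T^*(\P)-\Pi_T(\alpha,\P)=o(T)$ for every $\P\in\Mc_\rho$ if and only if $\rho\le1/\sqrt2$. The same holds if $\alpha$ may depend on $T$.
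\end{Corollary}

\begin{Remark}[Financial interpretation]
When $\delta<0$, a large hedge reduces the quadratic loss at any prescribed rate while the factor is outside a chosen arc. The remaining risk is concentrated on the paths that stay in this arc. The informed investor chooses the arc from which the market recovers. The uninformed investor has to try the arcs in turn, like the arms of a bandit, and some arc is tried for a time at most $T/n$. With probability at least of order $e^{-\lambda T/n}$ the right arc shows no recovery, and this event is enough to cap her Sharpe ratio.
\end{Remark}

\section{The cost of ambiguity on a finite horizon}

We now fix $T>0$ and drop stationarity. For $a\in[-1,1]$ and $p\in[0,1]$, define
\[
m_a(\P)=-\frac1a\log\tilde\E\big[e^{-aK_T}\big],\qquad
\Psi_a(p)=-\frac1a\log\Big(p\,e^{-a\Rl T}+(1-p)\,e^{-a\Ru T}\Big),
\]
with $m_0(\P)=\tilde\E[K_T]$ and $\Psi_0(p)=p\Rl T+(1-p)\Ru T$. Each $\Psi_a$ is a decreasing bijection from $[0,1]$ onto $[\Rl T,\Ru T]$.

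The extremal models will be the following \emph{two-scenario models}. Let $\P^-$ be the model with $C\equiv C^\circ$, $Y\equiv0$ and $\Sigma\equiv\Sigma^-$. Let $\tau\in(0,T)$, and let $E$ be the event that $Z_\tau^1$ lies in a given interval. The model $\P^{\tau,E}$ differs from $\P^-$ only in that, outside $E$, the covariance equals $\Sigma^+$ from time $\tau$ on. We realize all these models on one space carrying $(Z,W^\perp)$. The gain $G$ of a strategy in $\P^{\tau,E}$ then coincides with its gain $G^-$ in $\P^-$ up to time $\tau$, and up to time $T$ on $E$. Since $K_T$ is $\Fc_\tau$-measurable, \eqref{sub} gives, for all $s\ge0$,
\begin{equation}\label{two}
\E\big[(1-sG_T)^2\big]\ge\E\Big[\big(e^{-\Rl(T-\tau)}\ind_E+e^{-\Ru(T-\tau)}\ind_{E^c}\big)(1-sG^-_\tau)^2\Big].
\end{equation}

The next lemma is a version of the distortion formula for constant correlation \cite{Zar,Hob,Teh}. Bounds of the same type for exponential utility and stochastic correlation are given in \cite{FS}.

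\begin{Lemma}\label{lem:mean}
For every $\P\in\Pc_\rho$,
\[
m_1(\P)\le\Pi_T(\alpha^0,\P)\le\Pi_T^*(\P)\le m_\delta(\P).
\]
The last inequality is an equality in the two-scenario models.
\end{Lemma}

\begin{proof}
The first inequality follows from \eqref{J} with $u=0$. For the last one, by Lemma \ref{lem:red} we must show that $J_T(u,\P)\ge e^{-m_\delta(\P)}$ for every hedge $u$. If $\rho=0$, then $D_T^u\ge0$ and all four terms coincide. If $\delta=0$, then $\tilde\E[D_T^u]\ge0$ and Jensen's inequality applies.

In the other cases, put $v=C\trans u$ and $q=\Ec(\frac2\beta\int v\trans d\tilde Z)$. We have $|u|^2-2|v|^2\ge(\rho^{-2}-2)|v|^2=\frac2\beta|v|^2$. Hence $D^u\ge-\beta\log q$, with equality when $|v|=\rho|u|$. Since $1+\beta=1/\delta$, $\tilde\E[q_T]=1$, and $x\mapsto x^{1/\delta}$ is convex on $(0,\infty)$,
\[
J_T(u,\P)\ge\tilde\E\big[q_T^{-\beta}e^{-K_T}\big]=\tilde\E\Big[q_T\big(e^{-\delta K_T}/q_T\big)^{1/\delta}\Big]\ge\Big(\tilde\E\big[e^{-\delta K_T}\big]\Big)^{1/\delta}=e^{-m_\delta(\P)}.
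\]

Consider now a two-scenario model with $\rho>0$. There $K_T$ is a bounded function of $\tilde Z^1_\tau$. If $\delta\neq0$, the martingale $q^*_t=\tilde\E[e^{-\delta K_T}|\Gc_t]/\tilde\E[e^{-\delta K_T}]$ is bounded above and away from zero. By the smoothing property of the heat kernel, $dq^*=\frac2\beta q^*\nu\,d\tilde Z^1$ with $\nu$ bounded on $[0,\tau']$ for each $\tau'<\tau$. The hedge $u=\rho^{-1}\nu\,e_1\ind_{[0,\tau')}$ has loss $\tilde\E[(q^*_{\tau'})^{-\beta}e^{-K_T}]$. This tends to $e^{-m_\delta(\P)}$ as $\tau'\uparrow\tau$, by bounded convergence. If $\delta=0$, we argue in the same way with $\nu$ defined by $-2\int_0^t\nu\,d\tilde Z^1=\tilde\E[K_T|\Gc_t]-\tilde\E[K_T]$.
\end{proof}

\subsection{Finitely many models}

The worst-case cost of not knowing which of $n\ge2$ given models is true is
\[
\Cc_n(T)=\sup_{\P^1,\ldots,\P^n\in\Pc_\rho}\ \inf_{\alpha\in\Ac}\ \max_i\big[\Pi_T^*(\P^i)-\Pi_T(\alpha,\P^i)\big].
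\]

\begin{Theorem}\label{thm:n}
\leavevmode
\begin{itemize}
\item[(i)] If $\rho<1/\sqrt2$, then
\[
\sup_{T>0}\Cc_n(T)=\lim_{T\to\infty}\Cc_n(T)=\frac{2\rho^2}{1-2\rho^2}\,\log n .
\]
\item[(ii)] If $\rho=1/\sqrt2$, then $(1-\frac1n)\Delta T-\log n\le\Cc_n(T)\le\Delta T$.
\item[(iii)] If $\rho>1/\sqrt2$, then $\Cc_n(T)=\Delta T+O(1)$ as $T\to\infty$.
\end{itemize}
\end{Theorem}

\begin{proof}
\emph{Upper bounds.} By Lemma \ref{lem:mean}, the myopic strategy gives $\Cc_n(T)\le\Delta T$ for all $\rho$, and $\Cc_n(T)=0$ if $\rho=0$. Let $0<\rho<1/\sqrt2$ and $\eps>0$. By Lemma \ref{lem:red}, there are $u^i\in\Uc$ with $J_T(u^i,\P^i)\le\exp(\eps-\Pi_T^*(\P^i))$. Apply Lemma \ref{lem:agg} with $s=0$, $w_i=1/n$, $\eta=1/\beta$ and $\kappa=0$. By \eqref{J}, $J_T(\bar u,\P^i)\le n^\beta J_T(u^i,\P^i)$ for all $i$. Hence $\Cc_n(T)\le\beta\log n$.

\emph{Lower bounds.} Fix $\tau\in(0,T)$. The measure $\tilde\P$ gives $Z^1_\tau$ the same Gaussian law in all two-scenario models with switching time $\tau$. Cut $\R$ into $n$ intervals of probability $1/n$ for this law, let $E_1,\ldots,E_n$ be the corresponding events, and put $\P^i=\P^{\tau,E_i}$. By Lemma \ref{lem:mean}, $\Pi_T^*(\P^i)$ does not depend on $i$, and it tends to $\Psi_\delta(1/n)$ as $\tau\to0$.

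Let $\Q$ have density $\Lambda=\Ec(-(\theta^-)\trans W)_\tau$, and let $\alpha\in\Ac$. Since $\E_\Q[G_\tau^-]=0$, there is $i$ with $\E_\Q[G^-_\tau\ind_{E_i}]\le0$. For this $i$ and all $s\ge0$, the Cauchy--Schwarz inequality gives
\[
\Q(E_i)^2\le\E\big[(1-sG^-_\tau)^2\ind_{E_i}\big]\,\E\big[\Lambda^2\ind_{E_i}\big].
\]
As $\Lambda^2=e^{\Rl\tau}\Ec(-2(\theta^-)\trans W)_\tau$, the last factor equals $e^{\Rl\tau}\tilde\P(E_i)=e^{\Rl\tau}/n$. By \eqref{two} and \eqref{quad},
\[
\Pi_T(\alpha,\P^i)\le\Rl T-\log\big(n\min_j\Q(E_j)^2\big).
\]
The right side does not depend on $\alpha$. As $\tau\to0$, the densities of $\Q$ and $\tilde\P$ at time $\tau$ tend to one in $L^1$, so that $\Q(E_j)\to1/n$. We conclude that
\[
\Cc_n(T)\ge\Psi_\delta(1/n)-\Rl T-\log n .
\]
If $\delta>0$, the right side tends to $(\frac1\delta-1)\log n=\beta\log n$ as $T\to\infty$. If $\delta=0$, it equals $(1-\frac1n)\Delta T-\log n$. If $\delta<0$, it is $\Delta T+O(1)$.
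\end{proof}

\subsection{Full ambiguity}

When every model of $\Pc_\rho$ is possible, we ask for the best guarantee among the models that give the informed investor a prescribed performance. Each possible performance is $\Psi_\delta(p)$ for exactly one $p$.

\begin{Theorem}\label{thm:curve}
For every $\rho\in[0,1]$, $T>0$ and $p\in[0,1]$,
\[
\sup_{\alpha\in\Ac}\ \inf\big\{\Pi_T(\alpha,\P):\ \P\in\Pc_\rho,\ \Pi_T^*(\P)=\Psi_\delta(p)\big\}=\Psi_1(p).
\]
The supremum is attained by the myopic strategy $\alpha^0$, which does not depend on $p$, $\rho$, $T$ or $\Gamma$.
\end{Theorem}

\begin{proof}
\emph{The guarantee of $\alpha^0$.} Suppose that $\Pi_T^*(\P)=\Psi_\delta(p)$, and define $p'$ by $m_1(\P)=\Psi_1(p')$. Under $\tilde\P$, the variable $e^{-K_T}$ takes values in $[e^{-\Ru T},e^{-\Rl T}]$. It has the same mean as the law that gives masses $1-p'$ and $p'$ to the left and right endpoints. The function $x^\delta/\delta$, read as $\log x$ if $\delta=0$, is concave and so lies above its chord. Taking expectations gives $m_\delta(\P)\le\Psi_\delta(p')$. By Lemma \ref{lem:mean}, $\Psi_\delta(p)\le\Psi_\delta(p')$, that is $p'\le p$. Thus
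\begin{equation}\label{m1}
\Pi_T(\alpha^0,\P)\ge m_1(\P)\ge\Psi_1(p).
\end{equation}

\emph{No strategy does better.} For $p\in\{0,1\}$, use the models with constant covariance $\Sigma^\pm$. Let $0<p<1$ and $\alpha\in\Ac$. By Lemma \ref{lem:mean} and continuity, for small $\tau$ we can choose $E_\tau$ so that $\Pi_T^*(\P^{\tau,E_\tau})=\Psi_\delta(p)$, and then $\tilde\P(E_\tau)\to p$ as $\tau\to0$. It follows that $\P(E_\tau)\to p$ as well. Let $s_\tau$ attain the minimum in \eqref{quad} for this model. We claim that $s_\tau G^-_\tau\to0$ in $L^2$.

If $G_T^-=0$, then $G^-_\tau=0$, because $G^-$ is a martingale under an equivalent measure. Otherwise, Blumenthal's law and backward martingale convergence give $\E[(G_T^-)^2|\Fc_\tau]\to\E[(G_T^-)^2]$ in $L^1$. Hence
\[
\E\big[(G_T^-)^2\ind_{E_\tau}\big]\to p\,\E\big[(G_T^-)^2\big]>0 .
\]
Since $G_T=G_T^-$ on $E_\tau$, we also have $\E[(1-s_\tau G_T^-)^2\ind_{E_\tau}]\le1$. So $s_\tau$ stays bounded, and the claim follows from $G_\tau^-\to0$ in $L^2$.

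Inequality \eqref{two} now yields
\[
\liminf_{\tau\to0}\exp\big(-\Pi_T(\alpha,\P^{\tau,E_\tau})\big)\ge p\,e^{-\Rl T}+(1-p)\,e^{-\Ru T}=e^{-\Psi_1(p)} .\qedhere
\]
\end{proof}

\begin{Remark}[Financial interpretation]
The endpoint $p=1$ is the robust bound $\Rl T$ of \cite{IP}. If $\rho<1/\sqrt2$, the inequality $e^{-\Delta T}\le e^{-\delta\Delta T}$ turns the theorem into the simpler bound
\[
\Pi_T(\alpha^0,\P)-\Rl T\ \ge\ (1-2\rho^2)\,\big(\Pi_T^*(\P)-\Rl T\big),\qquad\P\in\Pc_\rho .
\]
Scaling the position by the inverse of the current covariance, as volatility-managed portfolios do \cite{MM}, thus recovers at least the fraction $1-2\rho^2$ of the gap between the robust bound and the informed performance. This strategy uses prices only. Theorem \ref{thm:univ} shows that, in stationary mixing models, the remaining fraction can be recovered in the long run from the factor shocks.
\end{Remark}

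\section{Universal Sharpe ratio vs robust Sharpe ratio}

Let $\rho\le1/\sqrt2$. By Theorem \ref{thm:univ}(ii) and \eqref{m1}, the universal strategy meets the whole optimal guarantee of Theorem \ref{thm:curve} up to $\eps$. It is also nearly optimal for the min-max criterion of \cite{IP}, whose value for a risk aversion $\lambda>0$ is $-x_0-(e^{\Rl T}-1)/(4\lambda)$. Indeed, for any square integrable $X$ and any real $y$,
\[
\lambda\Var(X)-\E[X]\le\lambda\E[(X-y)^2]-y+\frac1{4\lambda}.
\]
Apply this to the terminal wealth of $a\hat\alpha$, with $a=e^{\Rl T-\eps}/(2\lambda)$ and $y=x_0+a$. Since $\E[(X_T-y)^2]=a^2J_T(\hat u,\P)\le a^2e^{\eps-\Rl T}$, we get
\[
\sup_{\P\in\Pc_\rho}\big(\lambda\Var(X_T)-\E[X_T]\big)\le-x_0-\frac{e^{\Rl T-\eps}-1}{4\lambda}.
\]

The robust strategy of \cite{IP} is not universal. Up to scale it is $(x_0+1-X_t)(\Sigma^-)^{-1}b$. Take a one-asset Black--Scholes model with risk premium $R>\Rl>0$. The gain of this strategy has mean $1-e^{-\Rl T}$ and variance $e^{-2\Rl T}(e^{\Rl^2T/R}-1)$. Its effective risk premium grows at the rate $2\Rl-\Rl^2/R$, which stays below $2\Rl$ however large $R$ is. The universal strategy has rate $R$.

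We finally consider the two models simulated in \cite[Section 6]{IP}. In the stochastic correlation model the factor is independent of the return noise, so $\rho=0$. Lemma \ref{lem:mean} then recovers the classical fact that the myopic strategy is exactly efficient at every horizon, whatever the dynamics of the correlation.

The bounded Heston model has leverage correlation $-0.7$, just inside the threshold $1/\sqrt2\approx0.707$. Started from its invariant law, it belongs to $\Mc_{0.7}$ by Example 1. The strategy $\hat\alpha$ therefore attains its optimal growth rate without knowing its parameters, or even that it is a diffusion. At this level of leverage, the sharp bound on the cost of ambiguity among $n$ arbitrary models is $49\log n$. For $\rho=0.5$ it is $\log n$, and for $\rho=0.71$ there is no bound independent of the horizon.

\appendix
\section{Appendix: proof of Lemma \ref{lem:red}}

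Fix $\P\in\Pc_\rho$ and $T>0$, and let $L$ be the infimum of $J_T(u,\P)$ over all hedges.

\emph{Step 1: no strategy has loss below $L$.} Define
\[
\ell_t=\essinf_{u\ \mathrm{hedge}}\E[H_T^u/H_t^u\,|\,\Gc_t],\qquad t\le T .
\]
Hedges can be concatenated at time $t$ and pasted along sets of $\Gc_t$. The family above is therefore directed downwards. It follows that $\E[\ell_0]=L$, and that $H^u\ell$ is a submartingale for every hedge $u$. The choice $u=-\theta$, for which $H^u\equiv1$, shows that $\ell$ is a submartingale with values in $[0,1]$, and $\ell_T=1$. We replace $\ell$ on $[0,T)$ by its right limits along the rationals. The new process is c\`adl\`ag and satisfies $\E[\ell_0]\ge L$. By dominated convergence, each $H^u\ell$ is still a submartingale.

The Doob--Meyer and Kunita--Watanabe decompositions give
\[
\ell=\ell_0+A+\int z\trans dZ+M,
\]
where $A$ is predictable and nondecreasing, and $M$ is a square integrable martingale orthogonal to $Z$. Let $\dot A$ be the density of the absolutely continuous part of $A$. For $x\in\R^d$, take $u=x-\theta$. By \eqref{H}, the predictable finite variation part of $H^u\ell$ has differential
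\[
H^u\Big(dA+\big[\ell|x|^2-2x\trans(\ell\theta+Cz)\big]dt\Big),
\]
and this measure is nonnegative. Using rational $x$ and then continuity, we find that almost surely, for almost every $t$,
\begin{equation}\label{drift}
\dot A_t+\ell_t|x|^2-2x\trans(\ell_t\theta_t+C_tz_t)\ge0\qquad\text{for all }x\in\R^d .
\end{equation}

Now let $\alpha\in\Ac$, and put $N=1-G$ and $h=\sigma\alpha$. Since $W^\perp$ is independent of $\xi$, the decomposition of $\ell$ remains valid in $(\Fc_t)$, and $d\langle W,\ell\rangle=Cz\,dt$. The predictable finite variation part of $N^2\ell$ thus has differential
\[
N^2dA+\big[\ell|h|^2-2Nh\trans(\ell\theta+Cz)\big]dt .
\]
This is nonnegative, by \eqref{drift} with $x=h/N$ where $N\ne0$, and trivially where $N=0$. So $N^2\ell$ is a local submartingale dominated by the integrable variable $\sup_{t\le T}N_t^2$. Hence $\E[(1-G_T)^2]\ge\E[\ell_0]\ge L$. Applying this to $s\alpha$ and using \eqref{quad}, we obtain $e^{-\Pi_T^*(\P)}\ge L$.

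\emph{Step 2: a countable set of hedges.} Put $I_t=\int_0^t\xi_s\,ds$. Let $\Uc$ consist of the functionals
\[
u_t=f(t,I_{t\wedge s_1},\ldots,I_{t\wedge s_n}),
\]
where $n\ge1$, the $s_i$ are positive rationals, and $f$ ranges over a fixed countable set that is uniformly dense among the compactly supported continuous $\R^d$-valued functions. These are bounded continuous observable hedges.

Since $\xi$ is the right derivative of $I$, the maps $(t,\omega)\mapsto(t,I_{t\wedge s}(\omega))$, for rational $s$, generate the predictable $\sigma$-field of the raw filtration of $\xi$ on $(0,T]$. Every hedge agrees $dt\otimes\P$-almost everywhere with a process measurable for this $\sigma$-field. Let $u$ be a hedge bounded by a constant $B$ on $[0,T]$. By martingale convergence and Lusin's theorem, $u$ is the limit in $L^2(dt\otimes\P)$ of a sequence $u^n\in\Uc$ bounded by $B+1$. Then $H_T^{u^n}\to H_T^u$ in probability, and the sequence is bounded in $L^2$. Hence $J_T(u^n,\P)\to J_T(u,\P)$, and $\inf_{u\in\Uc}J_T(u,\P)=L$.

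Since $\alpha^u\in\Ac$ for $u\in\Uc$, formula \eqref{quad} gives $e^{-\Pi_T^*(\P)}\le L$, which completes the proof. \qed

\end{document}
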